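\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Sx}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Op}{\mathcal{P}}
\newcommand{\Ex}{\mathcal{E}^{(\epsilon)}}
\newcommand{\Tx}{\mathcal{T}^{(\epsilon)}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Load Balancing in a Thin Shell:\\ An Exact Criterion for Heavy-traffic Delay Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Tan and Shroff showed that a dispatcher may route arbitrarily inside a cone of queue-length vectors and remain heavy-traffic delay optimal, provided that it favors shorter queues everywhere outside. We ask what happens if it favors them only in a fixed, arbitrarily thin, conical shell. Beyond the shell it routes at random in proportion to the service rates, even when a server is idle. In their discrete-time model with bounded arrivals and services, we prove that every such policy is throughput optimal, and that it is heavy-traffic delay optimal in steady state if and only if $\gamma\ge1$. Here $\gamma$ is the exponent with which a driftless reflected Brownian motion avoids the outer cone of the shell. With two servers, every shell works. With three or more, the parameter of the outer cone has a critical value, which for $N$ identical servers is asymptotic to $\pi N^{-2}\log N$. The optimal policies obtained in this way have no balancing drift beyond the shell, and they fail state-space collapse in the sense of bounded moments.
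\end{abstract}

\section{Introduction}

We study a dispatcher that sends the tasks of each time-slot to one of $N$ parallel servers. Server $n$ works at rate $\mu_n$, and tasks arrive at rate $\lambda_\Sigma=\sum_n\mu_n-\epsilon$. A policy is heavy-traffic delay optimal if, as $\epsilon\downarrow0$, its mean steady-state backlog is asymptotic to that of one server with the combined capacity.

Optimality is normally proved through state-space collapse: a drift returns the queue-length vector to a set on which no server idles while others have much work. Zhou, Tan and Shroff~\cite{ZTS} showed that this set can be large. They introduced cones $\K_\alpha$, which shrink from the orthant at $\alpha=0$ to the diagonal at $\alpha=1$. For any $\alpha>0$, a policy that favors shorter queues throughout the complement of $\K_\alpha$ is optimal, whatever it does inside.

That result frees the dispatcher in the nearly balanced states. We ask about the badly unbalanced ones: \emph{how far out from the cone does the preference for shorter queues have to reach?} Fix $0<\beta<\alpha<1$. A \emph{shell policy} is arbitrary in $\K_\alpha$, favors shorter queues by a fixed margin in $\K_\beta\setminus\K_\alpha$, and uses proportional random routing outside $\K_\beta$. The setting of~\cite{ZTS} corresponds to $\beta=0$.

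A shell policy makes no correction when one server is empty and another is congested, which is the very event that an optimal policy has to suppress. It can nevertheless be optimal. Our contributions, for bounded i.i.d.\ arrivals and services, are the following.
\begin{itemize}
\item We give a necessary and sufficient condition (Theorem~\ref{thm:main}). Consider the driftless diffusion limit of random routing. Its probability of multiplying its backlog by $R$ before meeting $\K_\beta$, maximized over starting points, is $R^{-\gamma+o(1)}$. A shell policy is heavy-traffic delay optimal exactly when $\gamma\ge1$. Its excess backlog is of order $1/\epsilon$ for $\gamma<1$, is $\epsilon^{\gamma-2+o(1)}$ for $1\le\gamma<2$, and is bounded for $\gamma>2$.
\item We locate the transition (Theorem~\ref{thm:critical}). For $N=2$ we compute $\gamma$, and it always exceeds one. For $N\ge3$ there is $\beta_c\in(0,1)$ such that optimality holds if and only if $\beta\le\beta_c$. For identical servers, $\beta_c\sim\pi N^{-2}\log N$ as $N\to\infty$.
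\item We show that no shell policy collapses to any of the cones in the sense of~\cite{ZTS} (Proposition~\ref{prop:nocollapse}). In place of collapse, our proof follows the stationary flow of excursions from $\K_\alpha$ through every scale between $1$ and $1/\epsilon$.
\end{itemize}

\subsection{Related Work}

Resource pooling under join-the-shortest-queue (JSQ) goes back to Foschini and Salz~\cite{FS}. General proofs of collapse rest on attraction in the fluid model~\cite{Bramson} or on a negative drift for the distance to the collapse region~\cite{ES}. The drift method gives an $O(\log(1/\epsilon))$ excess for JSQ~\cite{HVM}. Kelly and Laws~\cite{KL} argued that it is enough to intervene near the boundary of the orthant. Steady-state versions of this principle were proved for cones in~\cite{ZTS}, which is the closest work to ours, and for thresholds in~\cite{ZTSpull}. Luo and Zubeldia~\cite{LZ} give a strict majorization condition for optimality of policies that act on the ordering of the queues. The sufficient conditions in~\cite{ZTS,ZTSpull,LZ} all require a corrective drift when some queues are empty and others are long. Shell policies have none there.

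Our tools come from a different literature. The wedge harmonic functions that we use for $N=2$ are those of Varadhan and Williams~\cite{VW}. Exponents of this kind govern passage times of zero-drift walks in quadrants~\cite{AIM,CMW} and in cones~\cite{DW}. Applying the Krein--Rutman theorem to the hitting kernel between two scales is an idea of~\cite{BP,KW}. Atar and Cohen~\cite{AC} study another queueing model whose heavy-traffic behavior is decided near the empty state. We know of no earlier criterion for delay optimality in terms of an avoidance exponent.

\subsection{Notations}

We write $|x|$ and $\|x\|$ for the $l_1$ and $l_2$ norms, $e_n$ for the unit vectors, and $\mathbf 1$ for the vector of ones. The \emph{level} of a state $q$ is $|q|$. Its direction is $\hat q=q/|q|$, a point of $\Sx=\{z\in\mathbb R_+^N:|z|=1\}$. Positive constants $c,C$ may change from line to line and never depend on $\epsilon$ or on the state. We write $f\asymp g$ if $cg\le f\le Cg$.

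\section{System Model and Preliminaries}

\subsection{System Model}

We use the model of~\cite{ZTS}, with $N\ge2$.

\subsubsection{Arrival and Service}
The batch sizes $A_\Sigma(t)\in\{0,\dots,A_{\max}\}$ and the offered services $S_n(t)\in\{0,\dots,S_{\max}\}$ form independent i.i.d.\ sequences. The law of $S_n$ is fixed, with mean $\mu_n>0$ and variance $\nu_n^2$. Put $\mu_\Sigma=\sum_n\mu_n$, $p_n=\mu_n/\mu_\Sigma$ and $p_{\min}=\min_np_n$. The batch size has mean $\lambda_\Sigma=\mu_\Sigma-\epsilon$ and variance $(\sigma_\Sigma^{(\epsilon)})^2\to\sigma_\Sigma^2$, and $\PP(A_\Sigma=0)\ge a_0>0$. The numbers $A_{\max}$ and $a_0$ do not depend on $\epsilon$. In particular $\sigma_\Sigma^2>0$.

\subsubsection{Queue Dynamics}
The whole batch joins one queue. This queue is drawn from a distribution that depends on $Q(t)$, and possibly on $\epsilon$, independently of the arrivals and services of the slot. If $A(t)$ is the resulting arrival vector and $\xi(t)=A(t)-S(t)$, then
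\[
Q(t+1)=(Q(t)+\xi(t))^+=Q(t)+\xi(t)+U(t),
\]
where $U(t)$ is the unused service. The empty state is accessible from every state and has a self-loop. Hence there is at most one stationary distribution. We denote it by $\Pi$, and mark stationary variables with a bar.

\subsection{Preliminaries}

As in~\cite{ZTS}, a policy is \emph{throughput optimal} if, for every $\epsilon>0$, the chain is positive recurrent on its closed class and $\Pi$ has all moments. Define the \emph{excess backlog}
\[
\Ex=\E|\overline Q|-\frac{\zeta^{(\epsilon)}}{2\epsilon},\qquad
\zeta^{(\epsilon)}=(\sigma_\Sigma^{(\epsilon)})^2+\sum_n\nu_n^2+\epsilon^2 .
\]
The subtracted term is, up to $O(1)$, the mean length of the pooled single-server queue. The policy is \emph{heavy-traffic delay optimal} if $\epsilon\,\Ex\to0$.

\begin{lemma}[{\cite[Lemmas 2, 3 and Appendix A]{ZTS}}]\label{lem:identity}
For a throughput optimal policy let $\Tx=\E\big[|\overline Q(t+1)|\,|\overline U(t)|\big]$. Then $\E|\overline U|=\epsilon$ and $\Ex=\Tx/\epsilon+O(1)$.
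\end{lemma}

The cone $\K_\alpha$ is generated by the vectors $\alpha\mathbf 1+(1-\alpha)e_n$. Solving for the coefficients gives
\[
\K_\alpha=\{x\in\mathbb R_+^N:d_\alpha(x)\ge0\},\qquad
d_\alpha(x)=\min_nx_n-\kappa_\alpha\sum_nx_n,
\]
where $\kappa_\alpha=\alpha/(1+(N-1)\alpha)$. The function $d_\alpha$ is Lipschitz and superadditive on $\mathbb R^N$, and $0<\kappa_\alpha<1/N$ for $0<\alpha<1$. For any process in the orthant, $\tau_\alpha$ is the first time $t\ge0$ at which it is in $\K_\alpha$, and $T_r$ is the first time its level is at least $r$.

The \emph{free chain} is the chain that always routes according to $p$. It is the image of a random walk $W$ under the reflection map
\[
Q_n(t)=q_n+W_n(t)+\max_{s\le t}(q_n+W_n(s))^- .
\]
The last term is the cumulative unused service. Both it and $Q$ are Lipschitz functions of $q+W$ in the uniform norm. The steps of $W$ have mean $-\epsilon p$, and their covariance converges to
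\[
\Gamma=\operatorname{diag}\big((\sigma_\Sigma^2+\mu_\Sigma^2)p_n+\nu_n^2\big)-\mu\mu^{\mathsf T}.
\]
This matrix is positive definite and has negative off-diagonal entries. Let $B$ be a driftless Brownian motion with covariance $\Gamma$, and let $Z$ be the image of $z+B$ under the reflection map. Donsker's theorem and the full support of Wiener measure give two facts.
\begin{itemize}
\item[(D)] If $r\to\infty$, $\epsilon\to0$ and $\epsilon r\to b$, then $W(\lfloor r^2t\rfloor)/r\Rightarrow B(t)-btp$.
\item[(T)] Fix $\eta>0$ and a continuous $\psi:[0,1]\to\mathbb R^N$ with $\psi(0)=0$. For large $r$ and small $\epsilon$ with $\epsilon r\le1$, the path $W(\lfloor r^2t\rfloor)/r$ stays within $\eta$ of $\psi$ on $[0,1]$ with probability at least $c$.
\end{itemize}

\section{Main Results}

\subsection{Shell Policies}

Rank the queues from shortest to longest, breaking ties by any rule. As in~\cite{ZTS}, $\Delta_n$ is the probability of choosing the queue of rank $n$, minus its probability under $p$.

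\begin{definition}
Fix $0<\beta<\alpha<1$ and $\delta>0$, independent of $\epsilon$. A \emph{shell policy} is unrestricted when $Q(t)\in\K_\alpha$, has $\Delta=0$ when $Q(t)\notin\K_\beta$, and satisfies
\begin{equation}\label{eq:favor}
\Delta_1+\dots+\Delta_k\ge\delta,\qquad 1\le k<N,
\end{equation}
when $Q(t)\in\K_\beta\setminus\K_\alpha$.
\end{definition}

The sign and intensity conditions of~\cite[Theorem 2]{ZTS} imply~\eqref{eq:favor}. JSQ satisfies~\eqref{eq:favor} with $\delta=p_{\min}$, and we assume $\delta\le p_{\min}$ without loss of generality.

\begin{definition}
The \emph{avoidance exponent} of $\K_\beta$ is
\[
\gamma=\gamma(\beta)=-\lim_{R\to\infty}\frac{\log\sup_{z\in\Sx}\PP_z(T_R<\tau_\beta)}{\log R},
\]
where the hitting times are those of $Z$.
\end{definition}

By Lemma~\ref{lem:operator} below, the limit exists and lies in $(0,\infty)$. It depends only on $\beta$ and $\Gamma$.

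\begin{theorem}\label{thm:main}
Every shell policy is throughput optimal. It is heavy-traffic delay optimal if and only if $\gamma\ge1$. More precisely, as $\epsilon\downarrow0$:
\begin{enumerate}[(a)]
\item if $\gamma<1$, then $\Ex\asymp1/\epsilon$;
\item if $1\le\gamma<2$, then $\Ex=\epsilon^{\gamma-2+o(1)}$ and $\Ex=o(1/\epsilon)$;
\item if $\gamma=2$, then $|\Ex|\le\epsilon^{-o(1)}$, and if $\gamma>2$, then $\Ex=O(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:main}.
\end{proof}

The thickness of the shell, the margin $\delta$ and the rule inside $\K_\alpha$ play no role in the criterion.

The value $1$ can be understood as follows. At level $r$ the shell has width of order $r$, so it is crossed outward with probability at most $Ce^{-cr}$. Idleness at a high level is therefore caused by excursions that leave the cone while the system is almost empty and then never meet it. They reach level $r$ with probability about $r^{-\gamma}$, and then waste about $r$ units of service. Thus the share of all idleness that occurs near level $r$ is proportional to $r^{1-\gamma}$, for dyadic $r$ up to $1/\epsilon$. By Lemma~\ref{lem:identity}, optimality means that the share of the top scales vanishes. This happens for $\gamma>1$. It also happens for $\gamma=1$, where the idleness is spread over a growing number of scales.

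\subsection{The Critical Cone}

\begin{theorem}\label{thm:critical}
\begin{enumerate}[(a)]
\item Let $N=2$, and measure angles in the inner product $x^{\mathsf T}\Gamma^{-1}y$. Put $\omega=\angle(e_1,e_2)$, $\varphi_1=\angle(e_1,(1,\beta))$ and $\varphi_2=\angle(e_2,(\beta,1))$. Then
\[
\gamma(\beta)=\frac{\omega}{\max(\varphi_1,\varphi_2)}>1,
\]
so every shell policy is heavy-traffic delay optimal.
\item Let $N\ge3$. Then $\gamma$ is continuous and nonincreasing on $(0,1)$, with $\gamma(0+)=\infty$ and $\gamma(1-)=0$. Hence there is $\beta_c\in(0,1)$ such that a shell policy is heavy-traffic delay optimal if and only if $\beta\le\beta_c$.
\item For any sequence of systems in which the $N$th has $N$ identical servers,
\[
\beta_c\sim\frac{\pi\log N}{N^2}\qquad(N\to\infty).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:critical}.
\end{proof}

\begin{remark}
For two identical servers $\varphi_1=\varphi_2<\omega/2$, so every shell policy has bounded excess. If $\Gamma_{11}\ne\Gamma_{22}$, the diagonal does not bisect the quadrant, and $\beta$ close to $1$ gives $1<\gamma<2$. For $N\ge3$ every case of Theorem~\ref{thm:main} occurs.
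\end{remark}

\begin{remark}
The cone $\K_\beta$ occupies a fraction $(1-N\kappa_\beta)^{N-1}$ of the simplex $\Sx$. At the critical value in (c) this fraction is $N^{-\pi+o(1)}$. An optimal policy can therefore coincide with uniform random routing in all but this fraction of directions. Note that $N$ is held fixed as $\epsilon\downarrow0$.
\end{remark}

\subsection{Failure of State-space Collapse}

Collapse to a cone is defined in~\cite[Definition 3]{ZTS} by requiring every moment of the distance to the cone to stay bounded as $\epsilon\downarrow0$. No shell policy has this property.

\begin{proposition}\label{prop:nocollapse}
Under a shell policy, $\E[\operatorname{dist}(\overline Q,\K_{\alpha'})^s]\to\infty$ as $\epsilon\downarrow0$, for every $\alpha'\in(0,1]$ and every $s>(\gamma-1)^+$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:nocollapse}.
\end{proof}

\section{Proofs}

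\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Suppose that~\eqref{eq:favor} holds at $q$ and that $w_n$ is a nonincreasing function of $q_n$. Summation by parts in rank order gives
\begin{equation}\label{eq:abel}
\inner{w}{\E_q\xi}\ge\lambda_\Sigma\delta\,(\max_nw_n-\min_nw_n)-\epsilon\inner{w}{p}.
\end{equation}

\subsubsection{Throughput Optimality}

We use a Lyapunov function whose gradient is parallel to $\mathbf 1$ throughout $\K_\alpha$. Its first-order drift there does not depend on the routing.

\begin{lemma}\label{lem:lyap}
Every shell policy is throughput optimal. There is a function $V(q)\asymp|q|^2$ with
\begin{equation}\label{eq:drift}
\E_qV(Q(1))-V(q)\le C-c\epsilon|q| .
\end{equation}
Moreover, $\Pi\{q:|q|\le x\}\le C(1+x)^C\,\Pi(0)$ for all $x\ge0$.
\end{lemma}

\begin{proof}
Take the Moreau envelope
\[
V(q)=\min_{y\in\mathbb R_+^N}\big\{\|q-y\|^2+\kappa_\alpha|y|^2\big\}.
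\]
The minimizer satisfies $y_n=(q_n-\ell)^+$ with $\ell=\kappa_\alpha|y|$. Since $|q|-N\ell\le|y|\le|q|$, we have $\kappa_\alpha|q|/2\le\ell\le\kappa_\alpha|q|$. The vector $w=q-y$ has coordinates $\min(q_n,\ell)$, and it equals $\ell$ at a longest queue. Thus $\ell^2\le V(q)\le|q|^2$. Using the same $y$ at the next state gives
\begin{equation}\label{eq:Vstep}
V(Q(1))\le\|q+\xi-y\|^2+\kappa_\alpha|y|^2=V(q)+2\inner{w}{\xi}+\|\xi\|^2 .
\end{equation}
At every state, $\inner{w}{\E_q\xi}\le-\epsilon\inner{w}{p}$. In $\K_\alpha$ this holds because $w=\ell\mathbf 1$. In the shell it is~\eqref{eq:abel} for $-w$, and outside $\K_\beta$ we have $\E_q\xi=-\epsilon p$. This proves~\eqref{eq:drift}.

The function $\sqrt V$ is a minimum of $1$-Lipschitz functions, so it has bounded increments. By~\eqref{eq:drift} and concavity, its drift is at most $-c\epsilon$ outside a finite set. Foster's criterion and Hajek's moment bound~\cite{Hajek} give throughput optimality.

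For the last claim put $Y=1+V(q)$ and $D=V(Q(1))-V(q)$. Then $|D|\le C\sqrt Y$ and $\E_qD\le C$. With probability at least $c$, no task arrives and a longest queue is offered service. In that case~\eqref{eq:Vstep} gives $D\le C-2\ell$. So $\E_qD^2\ge cY$ for large $Y$. By Taylor's formula, for fixed $k$ and all large $Y$,
\[
\E_q(Y+D)^{-k}-Y^{-k}\ge kY^{-k-1}\big(c(k+1)/4-C\big).
\]
Fix $k\ge1$ so that the bracket is at least $1$. The function $(1+V)^{-k}$ takes values in $[0,1]$ and has zero mean drift under $\Pi$. Hence $\E(1+V(\overline Q))^{-k-1}\le2\Pi(F)$ for a finite set $F$ independent of $\epsilon$. From $F$, the system is empty after a fixed number of slots with probability at least $c$. So $\Pi(F)\le C\Pi(0)$, and the claim follows.
\end{proof}

From now on $\epsilon$ is sufficiently small.

\subsubsection{The Shell as a Trap}

Let $\tau^+=\min\{t\ge1:Q(t)\in\K_\alpha\}$. An \emph{excursion} is the path before $\tau^+$, started in $\K_\alpha$. An excursion started at level $x$ \emph{escapes} if at some time $t<\tau^+$ it is outside $\{y\in\K_\beta:x/2<|y|<2x\}$.

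\begin{lemma}\label{lem:trap}
\begin{enumerate}[(a)]
\item For $q\in\K_\alpha$, $\PP_q(\text{escape})\le Ce^{-c|q|}$.
\item There is $M$ such that, for each $\eta>0$,
\[
\PP_q\Big(\tau_\alpha\le M|q|,\ \max_{t\le\tau_\alpha}|Q(t)|\le(1+\eta)|q|\Big)\to1
\]
as $|q|\to\infty$ and $\epsilon\to0$ with $q\in\K_\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:trap}.
\end{proof}

\begin{lemma}\label{lem:idle}
\begin{enumerate}[(a)]
\item There is $\eta_0>0$ such that $\E_q\sum_{t<T_r}|U(t)|\le Cr$ whenever $1\le r\le\eta_0/\epsilon$ and $|q|\le r$.
\item For all $q$ and $i\in\{0,1\}$,
\[
\E_q\sum_{t<\tau_\alpha}|Q(t+1)|^i|U(t)|\le C\epsilon^{1-i}(|q|+1/\epsilon)^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:idle}.
\end{proof}

\subsubsection{Crossing One Scale}

For bounded Borel $f$ on $\Sx$, define
\[
\Op f(z)=\E_z\big[f(Z(T_2)/2);\,T_2<\tau_\beta\big].
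\]
By scaling and the strong Markov property, $\Op^k1(z)=\PP_z(T_{2^k}<\tau_\beta)$.

\begin{lemma}\label{lem:operator}
\begin{enumerate}[(a)]
\item From each $z\in\Sx$, the following hold almost surely. The process $Z$ never hits $0$. The time $T_2$ is finite, and $|Z|$ exceeds $2$ immediately after it. If $\tau_\beta\le T_2$, then $\tau_\beta<T_2$ and $Z$ enters the interior of $\K_\beta$ immediately after $\tau_\beta$. The same holds if $B$ is given a constant drift.
\item $\Op$ is a compact operator on $C(\Sx)$, with spectral radius $\rho\in(0,1)$. The exponent $\gamma$ exists, and $\rho=2^{-\gamma}$.
\item There are continuous functions $h\ge0$ and $v\ge1$, and numbers $u>0$ and $0<\rho'<\rho''<\rho$, with the following properties. Put $g=(h-u)^+$ and $G=\{h\ge u\}$. Then $G$ is disjoint from $\K_\beta$, $g(e_n)>0$ for some $n$, and
\[
\Op h=\rho h,\qquad\Op v\le\rho'v+Cg,\qquad\Op g>\rho''g\ \text{ on }G .
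\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:operator}.
\end{proof}

\begin{lemma}\label{lem:scale}
Fix $f\in C(\Sx)$. Uniformly over $\epsilon r\le1$ and $r\le|q|<r+A_{\max}$,
\[
\Big|\E_q\big[f(\hat Q(T_{2r}));\,T_{2r}<\tau_\alpha\big]-\Op f(\hat q)\Big|\le C\|f\|_\infty\,\epsilon r+o(1)
\]
as $r\to\infty$ and $\epsilon\to0$.
\end{lemma}

\begin{proof}
By compactness it is enough to treat sequences with $\hat q\to z$ and $\epsilon r\to b\in[0,1]$. Define $Z^b$ and $\Op^{(b)}$ as $Z$ and $\Op$, with $B(t)-btp$ in place of $B(t)$.

Couple $Q$ with the free chain until $\tau_\beta$. By (D) and Skorokhod's representation, we may assume that the rescaled free chain converges to $Z^b$ almost surely. By Lemma~\ref{lem:operator}(a), the time and position at $T_{2r}\wedge\tau_\beta$ converge after rescaling, and the order of the two times is eventually that of the limit.

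If $Z^b$ has $T_2<\tau_\beta$, the chain eventually has $T_{2r}<\tau_\beta\le\tau_\alpha$. Otherwise the chain enters $\K_\beta$ at a level whose ratio to $r$ has a limit in $(0,2)$. Lemma~\ref{lem:trap}(b) then gives $\tau_\alpha<T_{2r}$ with conditional probability tending to one. So the expectation in the statement tends to $\Op^{(b)}f(z)$.

By Girsanov's theorem, the relative entropy of the driftless law with respect to the drifted law, up to time $T_2$, is $\frac12b^2\,p^{\mathsf T}\Gamma^{-1}p\;\E_zT_2$. Since $\|Z(t)\|^2-t\operatorname{tr}\Gamma$ is a martingale, $\E_zT_2\le4/\operatorname{tr}\Gamma$. Pinsker's inequality gives $|\Op^{(b)}f-\Op f|\le Cb\|f\|_\infty$. Finally, $\Op f$ is continuous.
\end{proof}

\subsubsection{Summing over Scales}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Throughput optimality is in Lemma~\ref{lem:lyap}. Define the excursion measure and two of its integrals by
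\[
\M=\sum_{q\in\K_\alpha}\frac{\Pi(q)}{\Pi(0)}\,\PP_q,\qquad
I_i=\M\Big[\sum_{t<\tau^+}|Q(t+1)|^i|U(t)|\Big],\quad i=0,1 .
\]
The cycle formula for the stationary distribution and Lemma~\ref{lem:identity} give
\begin{equation}\label{eq:kac}
\Pi(0)I_0=\epsilon,\qquad\Pi(0)I_1=\Tx,\qquad\Ex=I_1/I_0+O(1).
\end{equation}
Let $r_j=2^j$, and let $J$ be the largest integer with $\epsilon r_J\le\eta_1$. Here $\eta_1\le\min(\eta_0,1)$ is a small constant, so $r_J\asymp1/\epsilon$. Let $j_0$ be a large constant. For $j_0\le j\le J$ put
\[
E_j=\{|Q(0)|<r_{j-1},\ T_{r_j}<\tau^+\},\qquad
\phi_j(f)=\M\big[f(\hat Q(T_{r_j}));\,E_j\big].
\]
By Lemmas~\ref{lem:lyap} and~\ref{lem:trap}(a),
\begin{equation}\label{eq:source}
s_j:=\M(|Q(0)|\ge r_{j-1},\text{ escape})\le\sum_{x\ge r_{j-1}}C(1+x)^Ce^{-cx}\le Ce^{-cr_j}.
\end{equation}

\textbf{Step 1: the first scale.} We show that $\phi_{j_0}(g)\asymp\phi_{j_0}(v)\asymp1$. The upper bounds follow from Lemma~\ref{lem:lyap}.

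For the lower bounds, fix $n$ with $g(e_n)>0$. For each server $m$, the bounded variable $A_\Sigma-S_m$ has mean at least $c$, so it is positive with probability at least $c$. Hence, from the empty state, the chain moves to a nonzero point of some axis $m$ with probability at least $c$. Such points are outside $\K_\beta$, so routing there follows $p$.

If $m\ne n$, fix a positive value $s$ in the support of $S_m$. Slots with $A_\Sigma=0$ and $S_m=s$ lead to $0<Q_m\le s$. One slot with $S_m=s$, $A_\Sigma>S_n$ and the batch sent to $n$ then leads to a nonzero point of axis $n$. Further batches with $A_\Sigma>S_n$, sent to $n$, raise the level to $r_{j_0}$. This path has bounded length and realizes $E_{j_0}$ in direction $e_n$. So $\phi_{j_0}(g)\ge c$.

\textbf{Step 2: the recursion.} The event $E_{j+1}$ is the disjoint union of $E_j\cap\{T_{r_{j+1}}<\tau^+\}$ and a set of measure at most $s_j$. Apply the strong Markov property at $T_{r_j}$, with Lemmas~\ref{lem:scale} and~\ref{lem:operator}(c). If $j_0$ is large and $\eta_1$ is small, then for $j_0\le j<J$,
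\begin{align}
\phi_{j+1}(g)&\ge\rho''\phi_j(g),\label{eq:recg}\\
\phi_{j+1}(v)&\le\tfrac12(\rho'+\rho'')\phi_j(v)+C\phi_j(g)+Cs_j,\label{eq:recv}\\
|\phi_{j+1}(h)-\rho\phi_j(h)|&\le(C\epsilon r_j+o(1))\,\phi_j(1)+Cs_j.\label{eq:rech}
\end{align}
Here $o(1)$ is bounded, and tends to zero as $j\to\infty$ and $\epsilon\to0$. In~\eqref{eq:recg} the error is absorbed because $\Op g-\rho''g$ has a positive minimum on the compact set $G$, and $g=0$ off $G$. In~\eqref{eq:recv} it is absorbed because $v\ge1$.

By Step 1 and~\eqref{eq:recg}, $\phi_j(g)\ge c(\rho'')^j$. With~\eqref{eq:source} this gives $s_j=o(1)\phi_j(g)$. Dividing~\eqref{eq:recv} by~\eqref{eq:recg}, the ratios $R_j=\phi_j(v)/\phi_j(g)$ satisfy
\[
R_{j+1}\le\frac{\rho'+\rho''}{2\rho''}\,R_j+C .
\]
They are therefore bounded, and
\[
\phi_j(1)\asymp\phi_j(v)\asymp\phi_j(g)\asymp\phi_j(h)\asymp\phi_{j+1}(h).
\]
Put $m_j=r_j\phi_j(h)$. Then $m_{j_0}\asymp1$, and~\eqref{eq:rech} becomes
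\begin{equation}\label{eq:ratio}
\log_2(m_{j+1}/m_j)=1-\gamma+O(2^{j-J})+o(1).
\end{equation}

\textbf{Step 3: idleness at each scale.} We show that
\begin{equation}\label{eq:I}
I_i\asymp\sum_{j=j_0}^Jr_j^{\,i}\,m_j,\qquad i=0,1 .
\end{equation}
Split an excursion into phases. For $j_0\le j<J$, phase $j$ consists of its times in $[T_{r_j},T_{r_{j+1}})$. Phase $J$ consists of its times from $T_{r_J}$ on.

We begin with the upper bound. The times before $T_{r_{j_0}}$ contribute at most $C$, by Lemmas~\ref{lem:lyap} and~\ref{lem:idle}(a). For $j<J$, consider the first time in phase $j$ at which some queue is shorter than $S_{\max}$. No service is wasted earlier in the phase. We may assume $\kappa_\beta r_{j_0}/4\ge S_{\max}$. So if this time exists, either $E_j$ occurs, or the excursion started at level at least $r_{j-1}$ and has escaped. These events have measure at most $\phi_j(1)+s_j\le C\phi_j(h)$. Applying Lemma~\ref{lem:idle}(a) at that time bounds the contribution of phase $j$ by $Cr_j^{\,i}m_j$.

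On $E_J$, Lemma~\ref{lem:idle}(b) bounds the contribution of phase $J$ by $C\epsilon^{-1-i}\phi_J(1)\le Cr_J^{\,i}m_J$. An excursion started at level $x\ge r_{J-1}$ wastes nothing before it escapes, and its level at escape is at most $2x+A_{\max}$. By Lemma~\ref{lem:idle}(b), all such excursions contribute at most $\sum_xC(1+x)^Ce^{-cx}x^2\le C$. Since $m_{j_0}\asymp1$, the upper bound follows.

For the lower bound, the part of $E_j$ on which $\hat Q(T_{r_j})\in G$ has measure at least $c\phi_j(g)$. Let $n$ be a shortest queue at that time, and consider the driving path $\psi(t)=-2te_n$. From a point of $G$ whose smallest coordinate is $n$, its reflection has three properties:
\begin{itemize}
\item $d_\beta$ stays at most $\max_Gd_\beta<0$;
\item the level stays in $[1/2,1]$;
\item the unused service at time $1$ is at least $1$.
\end{itemize}
Apply (T) with a small $\eta$. With probability at least $c$, during the next $r_j^2$ slots the chain stays outside $\K_\beta$, keeps its level in $(r_j/4,2r_j)$, and wastes at least $r_j/2$ units of service. So phase $j$ contributes at least $cr_j^{\,i}m_j$. This proves~\eqref{eq:I}.

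\textbf{Step 4: conclusion.} By~\eqref{eq:kac} and~\eqref{eq:I},
\begin{equation}\label{eq:master}
\frac{\Tx}{\epsilon}\asymp\frac{\sum_{j=j_0}^J2^jm_j}{\sum_{j=j_0}^Jm_j}.
\end{equation}
If $\gamma<1$, then~\eqref{eq:ratio} gives $m_j\le C2^{-c(J-j)}m_J$. The ratio~\eqref{eq:master} is then of order $2^J\asymp1/\epsilon$, which is (a).

For every $\gamma$,~\eqref{eq:ratio} gives $m_j=2^{(1-\gamma)j+o(J)}$ uniformly in $j$. For $\gamma\ge1$ the ratio~\eqref{eq:master} is therefore $\epsilon^{-(2-\gamma)^++o(1)}$. If $\gamma>2$, then~\eqref{eq:ratio} gives $2^jm_j\le C2^{-cj}$, so the ratio is bounded.

It remains to prove $\Tx\to0$ when $\gamma=1$. Fix $k$. The terms $O(2^{j-J})$ in~\eqref{eq:ratio} have a bounded sum. So, for small $\epsilon$, we have $m_j\asymp m_J$ for $J-k\le j\le J$, with constants independent of $k$. Splitting the numerator of~\eqref{eq:master} at $J-k$ gives
\[
\limsup_{\epsilon\downarrow0}\Tx\le C(2^{-k}+1/k).
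\]
Letting $k\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:critical}}\label{sec:critical}

\subsubsection{Two Servers}

The complement of $\K_\beta$ consists of two wedges, and $Z$ stays in one of them until $\tau_\beta$. Change coordinates linearly so that $B$ is standard, $e_1$ has polar angle $0$ and $e_2$ has polar angle $\omega\in(0,\pi)$. On the first wedge $0\le\vartheta\le\varphi_1$, put
\[
H(r,\vartheta)=r^a\sin(\omega-a\vartheta),\qquad a=\omega/\varphi_1 .
\]
This function is harmonic, positive for $\vartheta<\varphi_1$, and zero at $\vartheta=\varphi_1$. On the side $\vartheta=0$ the reflection acts along $e_2$. The derivative of $H$ in that direction is
\[
ar^{a-1}(\cos\omega\sin\omega-\sin\omega\cos\omega)=0 .
\]
By It\^o's formula, $H(Z)$ is a bounded martingale up to $T_2\wedge\tau_\beta$. So $\Op H=2^{-a}H$ on this wedge.

The function $\Op1$ is continuous and vanishes where $H$ does. Hence $\Op1\le2^{-a-1}+CH$ on the wedge. Iterating gives $c2^{-ak}H\le\Op^k1\le C2^{-ak}$ there. The first wedge thus has exponent $\omega/\varphi_1$, and likewise the second has exponent $\omega/\varphi_2$. The smaller of the two is $\gamma$. \qed

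\subsubsection{Three or More Servers}

Write $\Op_\beta$ for $\Op$, and put $\Xi=\max_{t\le T_2}\min_nZ_n(t)/|Z(t)|$. Then $\Op_\beta1(z)=\PP_z(\Xi<\kappa_\beta)$. The operators $\Op_\beta$ increase with $\beta$. So $\gamma$ is nonincreasing, and $\|\Op_\beta-\Op_{\beta'}\|=\|\Op_\beta1-\Op_{\beta'}1\|_\infty$.

By Lemma~\ref{lem:operator}(a), $\Xi$ has no atom in $(0,1/N)$. Dini's theorem then shows that $\Op_\beta$ is norm continuous in $\beta$. The spectral radius is continuous on compact operators~\cite[Section IV.3]{Kato}, so $\gamma$ is continuous. Since $\Xi>0$ almost surely, Dini's theorem also gives $\|\Op_\beta\|\to0$ as $\beta\downarrow0$. Thus $\gamma(0+)=\infty$.

Now fix $\eta>0$, and let $F_u=\{z\in\Sx:\|z-\mathbf 1/N\|\ge u\}$. By Appendix~\ref{app:operator}, the functions $z\mapsto\PP_z(Z(T_2)/2\notin F_u)$ are continuous and decrease to zero as $u\downarrow0$. Fix a small $u$ for which this function is at most $\eta$ everywhere. For $N\ge3$, Brownian motion does not hit a line that it does not start on, and $Z$ does not hit $0$. So $\Xi<1/N$ almost surely from every point of $F_u$. By Dini's theorem, $\Op_\beta1\ge1-\eta$ on $F_u$ for $\beta$ close to $1$. Then $\Op_\beta1_{F_u}\ge1-2\eta$ on $F_u$, so $\rho\ge1-2\eta$. Thus $\gamma(1-)=0$.

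Take $\beta_c=\max\{\beta:\gamma(\beta)\ge1\}$ and apply Theorem~\ref{thm:main}. \qed

\subsubsection{Many Identical Servers}

Rescaling time does not change $\gamma$. So we may assume that each $B_n$ is standard and that the correlations equal $-\varrho$, where $0<\varrho<1/(N-1)$. Let $c_0=\sqrt{2/\pi}$ and
\[
\kappa=\kappa_\beta=\chi\pi N^{-2}\log N,\qquad\text{so that}\qquad\kappa N^2c_0^2=2\chi\log N .
\]
Here $\beta\sim\kappa$. It suffices to show that $\gamma\to\infty$ for fixed $\chi<1$, and that $\gamma\to0$ for fixed $\chi>1$. Below, $X$ is a standard normal variable, and ``w.h.p.'' means with probability tending to one as $N\to\infty$. We use three facts.
\begin{enumerate}[(i)]
\item $Z_n(t)$ has the law of $|z_n+\sqrt tX|$. If $Z^\circ$ starts at $0$ and has the same driving motion, then $Z_n^\circ\le Z_n\le Z_n^\circ+z_n$.
\item For fixed $t$, the variables $Z_n(t)$ are negatively associated. Indeed, Gaussian vectors with nonpositive correlations are negatively associated, and so are increasing functions of disjoint groups of their coordinates~\cite{JP}. Each $Z_n(t)$ is a limit of increasing functions of finitely many increments of $B_n$.
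\item For fixed $t_1$, $\sup_{t\le t_1}\big||Z^\circ(t)|/N-c_0\sqrt t\big|\to0$ in probability. At each $t$ the variance is at most $t/N$, by (ii). The expected modulus of continuity of the average is at most that of one reflected Brownian motion, which gives uniformity.
\end{enumerate}

\textbf{Case 1: $\chi<1$.} Choose $\eta,\iota\in(0,1/4)$ so small that $\ell=c_0\sqrt{1+\eta}+2\eta$ and $a=\kappa N\ell$ satisfy
\[
Nc_0a\le(2-4\iota)\log N .
\]
Start $Z$ at any $z$ with $|z|=\eta N$. By (i) and (iii), w.h.p.\ $|Z|<N\ell$ on $[0,1+\eta]$. We show that w.h.p.\ $\min_nZ_n^\circ(t)\ge a$ for some $t\le1+\eta$. At that time $Z\in\K_\beta$. By scaling, this gives $\|\Op^k\|\to0$ for a fixed $k$ with $2^k>\ell/\eta$, and hence $\gamma\to\infty$.

Let $u=N^{-2+\iota}$ and $t_i=1+iu$. For $0\le i<\lfloor\eta/u\rfloor$, trial $i$ succeeds if $\min_nZ_n^\circ(t_{i+1})\ge a$. On $[t_i,t_{i+1}]$, add to every $B_n$ the increments of one independent Brownian motion of variance $\varrho$. The coordinates become independent, with variance $1+\varrho$. Since $\sqrt{\varrho u}=O(N^{-3/2+\iota/2})$, the reflected coordinates change by at most $1/N$, except with probability at most $N^{-10}$. Given the past, trial $i$ therefore succeeds with probability at least
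\[
\prod_n\big(1-f(Z_n^\circ(t_i))\big)-N^{-10},\qquad
f(x)=\PP\big(|x+\sqrt{(1+\varrho)u}\,X|<a+1/N\big).
\]
The function $f$ is nonincreasing on $[0,\infty)$, and $\|f\|_\infty=O(N^{-\iota/2}\log N)$. Put $Y_i=\sum_nf(Z_n^\circ(t_i))$. By (i) and (ii),
\[
\E Y_i\le Nc_0(a+1/N),\qquad\operatorname{Var}Y_i\le\|f\|_\infty\,\E Y_i\to0 .
\]
Call trial $i$ good if $Y_i\le(2-3\iota)\log N$, which is known at time $t_i$. Each trial is good w.h.p., uniformly in $i$. By Markov's inequality, w.h.p.\ at least $\eta/(2u)$ trials are good. A good trial succeeds with conditional probability at least $N^{-2+2\iota}$. So the probability that this many trials are good and all of them fail is at most $\exp(-\eta N^\iota/2)\to0$.

\textbf{Case 2: $\chi>1$.} Choose $\eta,\iota>0$ and $L\ge10$ with
\[
2\chi(1-2\eta)(1-1/L)>2+2\iota .
\]
We first show that, uniformly over $|z|\le N$, w.h.p.\ $Z$ avoids $\K_\beta$ during $[L^2,L^2+L^4]$.

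Cover this interval by a grid of mesh $N^{-2-\iota}$. W.h.p., $|Z(t)|\ge(1-\eta)Nc_0\sqrt t$ throughout, and no coordinate moves by more than $1/N$ within a cell. A visit to $\K_\beta$ then forces $\min_nZ_n(t)>a\sqrt t$ at some grid point $t$, where $a=(1-2\eta)\kappa Nc_0$. For $y\ge0$,
\[
\PP(|y+X|\le a)\ge e^{-y^2/2}\,\PP(|X|\le a)\ge(1-y)\,\PP(|X|\le a).
\]
Take $y=z_n/\sqrt t\le z_n/L$. By (i) and (ii), for large $N$,
\[
\PP_z\big(\min_nZ_n(t)>a\sqrt t\big)\le\exp\big(-N(1-1/L)\,\PP(|X|\le a)\big)\le N^{-2-2\iota}.
\]
A union bound over the $O(N^{2+\iota})$ grid points proves the claim.

Fix $\eta'\in(0,1/2)$ and let
\[
F=\{z:\ N/2\le|z|\le N,\ \PP_z(\tau_\beta\le L^2)\le\eta'\}.
\]
The process $s\mapsto Z(L^2+L^2s)/L$ is a copy of $Z$ started at $Z(L^2)/L$. By (i) and (iii), this starting point has level in $[N/2,N]$ w.h.p. The claim and Markov's inequality now give $\PP_z(Z(L^2)/L\in F)\ge1-\eta'$ for all $|z|\le N$ and large $N$. So $F$ is nonempty, and
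\[
\PP_z\big(\tau_\beta>L^2,\ Z(L^2)/L\in F\big)\ge1-2\eta',\qquad z\in F .
\]
Iterating, $Z$ reaches level $L^k|z|/2$ before $\tau_\beta$ with probability at least $(1-2\eta')^k$. Hence $\gamma\le-\log(1-2\eta')/\log L$. Since $\eta'$ is arbitrary, $\gamma\to0$. \qed

\section{Conclusions}

In the model of~\cite{ZTS}, a dispatcher can be heavy-traffic delay optimal without correcting large imbalances. It is enough to retain the system once random fluctuations have brought it into a cone, provided that the cone is hard enough to avoid. For shell policies the exact requirement is $\gamma\ge1$. We have not identified the limit of $\epsilon\,\Ex$ when $\gamma<1$, or the rate at which it vanishes when $\gamma=1$.

\appendix

\section{Proof of Lemma~\ref{lem:trap}}\label{app:trap}

For $a\in\{\alpha,\beta\}$ and $\theta\in(0,1)$, put
\[
H_a(q)=\sum_n\exp\big(-\theta(q_n-\kappa_a|q|)\big).
\]
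Then $H_a\le N$ on $\K_a$ and $H_a>1$ off $\K_a$. We claim that there are $\theta,c_1,x_0>0$ such that
\begin{equation}\label{eq:H}
\E_qH_a(Q(1))\le e^{-c_1}H_a(q)
\end{equation}
whenever $q\notin\K_\alpha$, $\min_nq_n\ge x_0$, and the dispatching at $q$ satisfies~\eqref{eq:favor}.

Take $x_0\ge S_{\max}$, so that no service is unused. Let $w$ be the probability vector proportional to $(e^{-\theta q_n})$. Since $\max_nq_n-\min_nq_n\ge(1/N-\kappa_\alpha)|q|$, we have $\max w-\min w\ge1/(2N)$ if $x_0$ is large in terms of $\theta$. By Taylor's formula and~\eqref{eq:abel},
\[
\frac{\E_qH_a(Q(1))}{H_a(q)}=\sum_nw_n\,\E_qe^{-\theta(\xi_n-\kappa_a\sum_m\xi_m)}
\le1-\theta\Big(\frac{\lambda_\Sigma\delta}{2N}-\epsilon\Big)+C\theta^2 .
\]
Choosing first $\theta$ and then $x_0$ proves~\eqref{eq:H}.

(a) We may assume that $x=|q|$ is large. We have $d_\beta(q)\ge(\kappa_\alpha-\kappa_\beta)x$, and the increments are bounded. So the chain cannot leave $\{y\in\K_\beta:x/2<|y|<2x\}$ by time $t=\lfloor cx\rfloor$. Also $H_\alpha(Q(1))\le C$. By~\eqref{eq:H},
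\[
\PP_q(\text{escape})\le\PP_q(\tau^+>t)\le\E_q[H_\alpha(Q(t));\,\tau^+>t]\le Ce^{-c_1(t-1)} .
\]

(b) Fix $\eta\in(0,1/2)$, and let $\mathcal D=\K_\alpha\cup\{H_\beta\le\eta\}$. We first find a fixed time $t_0$ by which the chain reaches $\mathcal D$ with probability at least $1-\eta$, for large $|q|$ and small $\epsilon$. Since $\min_nq_n\ge\kappa_\beta|q|$, all queues stay above $x_0$ up to any fixed time once $|q|$ is large.

Choose $m$ with $Ne^{-c_1m}\le\eta/2$. Under JSQ,~\eqref{eq:H} and Markov's inequality show that $\mathcal D$ is reached from $\K_\beta$ within $m$ slots with probability at least $1/2$. Off $\K_\alpha$, a shell policy chooses the queue of rank one with probability at least $p_{\min}$. So an attempt of $m$ slots, started in $\K_\beta$, succeeds with probability at least $p_{\min}^m/2$. Choose $k$ with $(1-p_{\min}^m/2)^k\le\eta/2$.

After a failed attempt, $d_\beta(Q)\ge-Cm$. Until it is again in $\K_\beta$, the chain moves as $W$. By superadditivity, it is in $\K_\beta$ no later than the first time that $d_\beta(W)\ge Cm$. The probability $\PP(d_\beta(B(t))>0)$ is positive and does not depend on $t$. So Blumenthal's zero--one law gives
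\begin{equation}\label{eq:blum}
\sup_{s\le t}d_\beta(B(s))>0\quad\text{for all }t>0,\text{ almost surely.}
\end{equation}
By (D), there is therefore a fixed $t_1$ such that, for small $\epsilon$, the return takes at most $t_1$ slots with probability at least $1-\eta/(2k)$. Take $t_0=k(m+t_1)$.

Now restart the chain at a state $q'\in\mathcal D\setminus\K_\alpha$ reached in this way, so that $|q'|=|q|+O(t_0)$. Let $\sigma$ be the first time that it enters $\K_\alpha$, leaves $\K_\beta$, or has level differing from $|q|$ by more than $\eta|q|$. Inequality~\eqref{eq:H} applies before $\sigma$. With $a=\beta$ it gives $\PP(Q(\sigma)\notin\K_\beta)\le\eta$. With $a=\alpha$ it gives
\[
\PP(\sigma>t)\le Ne^{\theta|q'|-c_1t},
\]
which tends to zero at $t=\lfloor M|q|/2\rfloor$ if $M=4\theta/c_1$. Up to $\sigma$ the level is a random walk with bounded steps of mean $-\epsilon$. By Kolmogorov's inequality, it moves by $o(|q|)$ in probability during $M|q|$ slots.

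So the probability in (b) has lower limit at least $1-2\eta$. Its event increases with $\eta$, and $M$ does not depend on $\eta$. Hence the probability tends to one for each $\eta>0$. \qed

\section{Proof of Lemma~\ref{lem:idle}}\label{app:idle}

Write $X(t)=|Q(t)|$ and $D(t)=\sum_n\xi_n(t)$. Then $X(t+1)=X(t)+D(t)+|U(t)|$, and $D(t)$ is independent of the past with mean $-\epsilon$. For a bounded stopping time $\tau$,
\begin{equation}\label{eq:wald}
\E_q\sum_{t<\tau}|U(t)|=\E_qX(\tau)-|q|+\epsilon\,\E_q\tau .
\end{equation}

(a) We have $X(t+1)^2\ge((X+D)^+)^2\ge X^2+2XD+(D^+)^2$ and $\E D^+\ge a_0\mu_\Sigma-\epsilon$. So the drift of $X^2$ is at least $c-2\epsilon X$. This is at least $c/2$ before $T_r$ if $\eta_0$ is small. Hence $\E_qT_r\le Cr^2$, and~\eqref{eq:wald} gives the claim.

(b) Put $y=|q|+1/\epsilon$. We first show that $\E_q\tau_\alpha\le Cy^2$. Choose $L$ so that the drift in~\eqref{eq:drift} is at most $-1$ outside $\mathcal B=\{|q|\le L/\epsilon\}$. The mean time to reach $\mathcal B$ is then at most $V(q)$.

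From a state in $\mathcal B$, apply (T) with $r=1/\epsilon$, $\eta=1$ and $\psi(t)=\Lambda t\mathbf 1$, where $\Lambda$ is a large constant. It shows that $\tau_\beta\le\epsilon^{-2}$ with probability at least $c$. The level at that time is at most $C\epsilon^{-2}$. If it exceeds a large constant, we apply Lemma~\ref{lem:trap}(b). Otherwise the system empties in a bounded number of slots with probability at least $c$.

So an attempt of $C\epsilon^{-2}$ slots, started in $\mathcal B$, reaches $\K_\alpha$ with probability at least $c$. By~\eqref{eq:drift}, the mean of $V$ at the end of the attempt is at most $C\epsilon^{-2}$. So is the mean time to return to $\mathcal B$. Repeating the attempts gives $\E_q\tau_\alpha\le Cy^2$.

Let $\tau=\tau_\alpha\wedge k$. Summing~\eqref{eq:drift} gives
\[
\E_qX(\tau)^2+\epsilon\,\E_q\sum_{t<\tau}X(t)\le Cy^2 .
\]
For $i=0$, use~\eqref{eq:wald} and $y\le\epsilon y^2$. For $i=1$, sum the identity
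\[
2X(t+1)|U(t)|=X(t+1)^2-X(t)^2-2X(t)D(t)-D(t)^2+|U(t)|^2
\]
over $t<\tau$ and take expectations. In both cases let $k\to\infty$. \qed

\section{Proof of Lemma~\ref{lem:operator}}\label{app:operator}

(a) The increments of $|Z|$ dominate those of the Brownian motion $\sum_nB_n$. This gives the claims about $T_2$, with or without drift. For the other claims, Girsanov's theorem reduces us to zero drift.

Choose two coordinates, say $1$ and $2$, that are not both zero initially. Put $x_n=Z_n/\sqrt{\Gamma_{nn}}$ and $f=\log(x_1^2+x_2^2)$. The reflection terms in It\^o's formula for $f$ vanish. Its drift is
\[
-\frac{4\Gamma_{12}}{\sqrt{\Gamma_{11}\Gamma_{22}}}\cdot\frac{x_1x_2}{(x_1^2+x_2^2)^2}\ge0 .
\]
Optional stopping on annuli shows that $(Z_1,Z_2)$ never hits $(0,0)$.

Nonzero points of $\K_\beta$ lie in the open orthant, where $Z$ moves as $B$. Superadditivity and~\eqref{eq:blum} then show that $Z$ enters the interior of $\K_\beta$ immediately after $\tau_\beta$.

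If $Z(T_2)$ is in the open orthant, there is a rational $s<T_2$ with no reflection on $[s,T_2]$. Brownian motion hits a hyperplane with an absolutely continuous law. So the law of $Z(T_2)/2$ is absolutely continuous on the relative interior of $\Sx$. In particular it does not charge $\partial\K_\beta$, and so $\tau_\beta\ne T_2$.

(b) We show that the functions $\Op f$, for Borel $f$ with $|f|\le1$, are equicontinuous. Compactness then follows from the Arzel\`a--Ascoli theorem.

Suppose first that $d_\beta(z)\ge-u$, where $u\le\kappa_\beta/2$. Until $|B|$ reaches $\kappa_\beta/2$, we have $Z=z+B$, $|Z|<2$ and $d_\beta(Z)\ge d_\beta(B)-u$. By~\eqref{eq:blum}, $\Op1(z)\to0$ as $u\downarrow0$, uniformly over such $z$.

On a set $\{d_\beta\le-u\}$, the probability $\PP_z(T_2\wedge\tau_\beta\le s)$ tends to zero uniformly as $s\downarrow0$. By the Markov property at time $s$, it suffices to show that the laws of $Z(s)$ from $z$ and $z'$ are within $C|z-z'|/\sqrt s$ in total variation. We use coupling by change of measure, as in~\cite{ATW}. Drive both processes by $B$, and give coordinate $n$ of the second the extra drift $(z_n-z'_n)/s$ until it meets coordinate $n$ of the first. Before they meet, reflection acts only on the smaller of the two. So they meet by time $s$, and agree afterwards. Girsanov's theorem and Pinsker's inequality give the bound. Without killing, the same argument shows that $z\mapsto\E_zf(Z(T_2)/2)$ is continuous.

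Since $\|\Op^k\|=\sup_z\PP_z(T_{2^k}<\tau_\beta)$, the spectral radius formula and monotonicity in $R$ show that $\gamma$ exists and that $\rho=2^{-\gamma}$. By the full support of Wiener measure, $\Op1<1$ everywhere, so $\rho<1$. We prove $\rho>0$ next.

(c) The set $\Sx\setminus\K_\beta$ is the union of the convex sets $\{z\in\Sx:z_n<\kappa_\beta\}$. For $N\ge3$ any two of them share a vertex, so the union is connected. For $N=2$ it has two components, and $Z$ cannot pass between them before $\tau_\beta$. Denote the components by $D_i$, and let $\rho_i$ be the spectral radius of the compact operator $1_{D_i}\Op$. Then $\rho=\max_i\rho_i$.

Let $f\ge0$ be continuous, with $f(z')>0$ for some $z'\in D_i$. Then $\Op f>0$ on all of $D_i$. To see this, take $z\in D_i$ and a path $\chi:[0,2]\to D_i$ with $\chi(0)=z$ and $\chi=z'$ on $[1/2,2]$. The reflection map fixes the path $(1+t)\chi(t)$, so $Z$ follows it closely with positive probability.

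Taking $f$ with compact support in $D_i$ gives $\Op f\ge cf$, so $\rho_i>0$. The Krein--Rutman theorem~\cite{KR} states that a compact positive operator on $C(\Sx)$ with positive spectral radius has a nonzero nonnegative eigenfunction for that radius. We obtain continuous functions $h_i$, zero off $D_i$, with $\Op h_i=\rho_ih_i$. They are positive on $D_i$ by the previous paragraph. Let $h$ be the sum of those $h_i$ with $\rho_i=\rho$.

The set $\{\Op1\ge\rho/2\}$ is compact and disjoint from $\K_\beta$. Therefore
\[
\Op1\le\rho/2+C\sum_ih_i .
\]
If all $\rho_i$ equal $\rho$, take $v=1$. Otherwise $N=2$ and, say, $\rho_2<\rho$. In that case take $v=1+\Lambda h_2$ with $\Lambda$ large. In both cases $\Op v\le\rho_*v+Ch$ for some $\rho_*<\rho$. Fix $\rho_*<\rho'<\rho''<\rho$. Since $h\le g+uv$, we get $\Op v\le\rho'v+Cg$ for small $u$.

Since $g\ge h-u$, with equality on $G$,
\[
\Op g-\rho''g\ge(\rho-\rho'')h+u(\rho''-\Op1)\qquad\text{on }G .
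\]
The right side is positive where $\Op1\le\rho''$. The set $\{\Op1\ge\rho'',\ h>0\}$ is compact, because $\{h>0\}$ is a union of components $D_i$. So the right side is positive there too, for small $u$. Finally, each $D_i$ contains a vertex of $\Sx$, so $g(e_n)>0$ for some $n$ when $u$ is small. \qed

\section{Proof of Proposition~\ref{prop:nocollapse}}\label{app:nocollapse}

We use the lower bound construction in Step 3 of the proof of Theorem~\ref{thm:main}, with $j=J$. For $t\in[1/2,1]$, the reflected path has $n$th coordinate zero and level at least $1/2$. So $d_{\alpha'}\le-\kappa_{\alpha'}/2$ on that interval. If the radius in (T) is small in terms of $\alpha'$, the excursion spends at least $cr_J^2$ slots at distance at least $cr_J$ from $\K_{\alpha'}$. The cycle formula,~\eqref{eq:kac} and~\eqref{eq:I} give
\[
\E[\operatorname{dist}(\overline Q,\K_{\alpha'})^s]\ge c\,\Pi(0)\,\phi_J(g)\,r_J^{2+s}
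\ge c\,\epsilon^{-s}\frac{m_J}{\sum_jm_j}.
\]
By~\eqref{eq:ratio}, the right side is $\epsilon^{-s+(\gamma-1)^++o(1)}$, which tends to infinity. \qed

\end{document}
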